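# A Cube-Root Law for Idleness-Based "Power-of-$d$" Dispatching in Heterogeneous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalable dispatcher can afford only a little feedback per job. We consider dispatchers that query $d$ servers per arrival and learn only whether each is idle. The static policies of this kind studied by Abdul Jaleel, Doroudi, Gardner, and Wickeham have, in their mean-field model, mean response time of order at least $(1-\lambda)^{-1}$ at load $\lambda$.

We determine how much can be gained when querying and assignment may use the whole past. For Poisson arrivals, exponential servers of known speeds, and $d\ge2$, the optimal many-server mean response time as $\lambda\to1$ is, up to absolute constants,
$$\Big(\sum_i q_i\mu_i^{2/5}\Big)^{5/3}\big(d(1-\lambda)\big)^{-1/3},$$
where a fraction $q_i$ of the servers have speed $\mu_i$ and the mean speed is one. The lower bound holds for every number of servers and allows unlimited memory. The matching policy drains each queue on a dyadic hierarchy of time scales. Neither bound assumes asymptotic independence. We also show that under static querying, no assignment rule achieves an exponent below $1/2$.

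## 1 Introduction

In a large system, a dispatcher must place each job after consulting only a few servers. Abdul Jaleel, Doroudi, Gardner, and Wickeham [1] describe such a policy by a *querying rule*, which selects $d$ servers, and an *assignment rule*, which gives the job to one of them. They analyze and optimize the family $\langle\mathbf{GEN},\mathbf{CID}\rangle$. Its rules are static (they ignore the past) and symmetric, and they see only the speed and idle/busy status of each queried server. Dynamic and asymmetric rules are left in [1] to future work.

Such rules might seem to offer little in heavy traffic. When $\varepsilon\equiv1-\lambda$ is small, almost every answer is "busy," and a list of known idle servers is almost always empty. However, one "idle" answer reveals a queue length exactly, and the dispatcher knows how many jobs it has sent to that server since. The answer therefore stays informative long after the server becomes busy again.

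We determine the value of this information. For exponential service, fixed speeds, and fixed $d\ge2$, the best mean response time in a large system scales as follows, where $k$ is the number of servers.

| Querying | Assignment | Order | Lower bound | Upper bound |
|---|---|---|---|---|
| static, symmetric | static, symmetric | $\varepsilon^{-1}$ | mean-field model | mean-field model |
| static | arbitrary | $\varepsilon^{-1/2}$ | every $k$ | mean-field model |
| arbitrary | arbitrary | $\varepsilon^{-1/3}$ | every $k$ | $k\to\infty$ |

Entries marked "mean-field model" rely on the asymptotic independence assumption of [1]; the others do not. The last row is our main result. There we also obtain the dependence on $d$ and on the speeds, up to absolute constants.

The cube root has an informal explanation. A server that holds about $n$ jobs and is fed at its service rate can go unobserved for about $n^2$ time units. This saves about $dn^2$ queries. The dispatcher then stops feeding the server and spends those queries during the roughly $n$ time units in which it drains. Idleness is detected within time $1/(dn)$, so the server idles for a fraction $1/(dn^3)$ of the time. Equating this fraction to $\varepsilon$ gives $n\approx(d\varepsilon)^{-1/3}$.

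This argument overlooks queues that empty early, while they are unobserved. Guarding against that with a single safety margin costs a logarithmic factor. We avoid the loss by inserting partial drains at every dyadic scale.

Sections 2 and 3 review related work and define the model. Section 4 proves the lower bounds, Section 5 constructs the policy, and Section 6 proves the mean-field entries of the table.

## 2 Literature review

When queries return queue lengths, joining the shortest of $d\ge2$ random queues gives mean response time of order $\log(1/\varepsilon)$ in a homogeneous system [16, 17]. Heterogeneity-aware rules that use only idleness were analyzed in [11] and generalized in [1], the work closest to ours.

A second stream of work gives the dispatcher memory. Hellemans and Van Houdt [12] store the identities of idle servers. They find that most of their schemes leave the heavy-traffic limit unchanged, the exception being one in which servers send reports. The policies of [2, 6] maintain queue-length estimates, and Chadaga and Modiano [8] derive index policies from stale backlog observations. Van der Boor, Borst, and van Leeuwaarden [7] prove and attain a throughput bound for dispatcher-driven queue-length probes under a strict queue limit, with blocking. Our policy shares their idea of filling a server and then leaving it unobserved. In our model, answers are single bits and no job may be rejected.

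Under Join the Idle Queue [15] and Persistent-Idle [3], servers announce their own idleness. These policies fall outside our model because they pay nothing to detect it. Gamarnik, Tsitsiklis, and Zubeldia [9, 10] study tradeoffs between memory and messages when such announcements are allowed. Their lower bound restricts memory and assumes symmetry, whereas ours does neither.

Finally, the tradeoff between inspections and undetected downtime is classical in reliability theory [5, 13]. One step in our Lemma 1 is a discrete form of Keller's optimization [13]. The difference is that the dispatcher also controls the distribution of the "lifetime," which here is a busy period. Our partial drains adapt Kolmogorov's dyadic chaining argument. To our knowledge, neither the exponent $1/3$ nor the exponent $1/2$ has been established for this model.

## 3 Model and framework

### 3.1 Preliminaries

We use the system of [1]. There are $k$ servers in $s$ classes. Class $i$ contains a fraction $q_i>0$ of the servers and has speed $\mu_i$, where $\mu_1>\dots>\mu_s>0$ and $\sum_iq_i\mu_i=1$. Jobs arrive as a Poisson process of rate $\lambda k$, and $\varepsilon=1-\lambda\in(0,1)$. The dispatcher knows these parameters.

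Service is exponential. Each server has an independent Poisson *service process*, with rate equal to its speed, and each point of that process removes a job if one is present. Queue lengths include the job in service. The system starts empty and holds $N(t)$ jobs at time $t$. In accordance with Little's law, we define
$$\mathbb E[T]\equiv\limsup_{t\to\infty}\frac1{\lambda kt}\int_0^t\mathbb E[N(u)]\,du .$$
Limits in $k$ keep the $q_i$ fixed. For $p\in\{1,2,3\}$, let
$$H_p\equiv\sum_iq_i\mu_i^{2/(p+2)},\qquad \Phi_p\equiv\left(\frac{H_p^{\,p+2}}{d\varepsilon}\right)^{1/p}.$$

### 3.2 Overview of policy families

**Definition 1.** A policy belongs to $\mathbf{DYN}$ if, at each arrival, it queries at most $d$ servers, learns which of them are idle, and immediately assigns the job to a queried server. Its decisions may depend on server identities, private randomness, and all arrival times, decisions, and answers so far. It receives no other information.

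**Definition 2.** A policy in $\mathbf{DYN}$ belongs to $\mathbf{SQ}$ (static querying) if each queried set is drawn from a fixed distribution, independently of the past. This distribution need not be symmetric, and the assignment rule is unrestricted.

Thus $\langle\mathbf{GEN},\mathbf{CID}\rangle\subseteq\mathbf{SQ}\subseteq\mathbf{DYN}$.

## 4 Lower bounds for $\mathbf{DYN}$ and $\mathbf{SQ}$

**Theorem 1.** *Let $k$ and $d\ge1$ be arbitrary, and let $\varepsilon<\mu_s$. Every policy in $\mathbf{DYN}$ satisfies*
$$\mathbb E[T]\ge\tfrac18(1-\varepsilon/\mu_s)^{5/3}\,\Phi_3 ,$$
*and every policy in $\mathbf{SQ}$ satisfies*
$$\mathbb E[T]\ge\tfrac16(1-\varepsilon/\mu_s)^{2}\,\Phi_2 .$$

We prove the theorem through three lemmas, which concern one busy period, one server, and the whole system.

### 4.1 A single busy period

Let $\Pi$ be a unit-rate Poisson process. Let $a\colon[0,\infty)\to\{1,2,\dots\}$ be deterministic, nondecreasing, and right-continuous; $a(u)$ counts the jobs sent by age $u$. The busy period has length
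$$B\equiv\inf\{u:\Pi(u)=a(u)\},$$
which may be infinite. Write $S(u)\equiv\mathbb P(B>u)>0$. On $(0,\infty)$, the variable $B$ has density $f(u)=\mathbb P(B>u,\ a(u)-\Pi(u)=1)$.

Fix ages $0=u_0<\dots<u_m=D$, where $D$ is a time horizon and the other ages are queries. Put $b\equiv\min(B,D)$ and
$$A\equiv\mathbb E\int_0^b\big(a(u)-\Pi(u)\big)\,du,\qquad I\equiv\sum_{l<m}\int_{u_l}^{u_{l+1}}f(u)(u_{l+1}-u)\,du,\qquad V\equiv\sum_{l<m}S(u_l).$$
Up to the horizon, these are the expected area under the queue length, undetected idle time, and number of queries.

**Lemma 1.** *We have*
$$\mathbb E[b^{3/2}]\le5.15\,A\qquad\text{and}\qquad\mathbb E[b^{1/4}]\le1.81\sqrt{IV}+2D^{1/4}S(D).$$

*Proof.* Every atom of a Poisson distribution with mean $\theta$ is at most $(2e\theta)^{-1/2}$ [4, Proposition A.2.7]. Conditioning on $\Pi$ up to age $u/2$ therefore gives, for every integer $y$,
$$\mathbb P\big(B>u,\ a(u)-\Pi(u)=y\big)\le w(u)\equiv\frac{S(u/2)}{\sqrt{eu}}. \tag{1}$$
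In particular, $f\le w$. Note that $w$ is nonincreasing.

*First inequality.* By (1), $\mathbb P(B>u,\ a(u)-\Pi(u)>y)\ge S(u)-yw(u)$ for all real $y\ge0$. Integrating over $0\le y\le S(u)/w(u)$ and then over $u$ gives
$$A\ge\int_0^D\frac{S(u)^2}{2w(u)}\,du=\frac{\sqrt e}2\int_0^D\frac{\sqrt u\,S(u)^2}{S(u/2)}\,du. \tag{2}$$
Let $J\equiv\int_0^D\sqrt u\,S(u)\,du=\frac23\mathbb E[b^{3/2}]$. A change of variables gives $\int_0^D\sqrt u\,S(u/2)\,du\le2^{3/2}J$. By Cauchy–Schwarz, the last integral in (2) is then at least $2^{-3/2}J$. Hence $\mathbb E[b^{3/2}]\le\sqrt{72/e}\,A\le5.15A$.

*Second inequality.* Let $I_l$ be the $l$-th term of $I$. For $u<v$ we have $f(v)\le\sqrt{w(u)w(v)}$, so
$$\Big(\int_{u_l}^{u_{l+1}}\frac f{\sqrt w}\Big)^2=2\iint_{u_l<u<v<u_{l+1}}\frac{f(u)f(v)}{\sqrt{w(u)w(v)}}\,dv\,du\le2I_l .$$
Since $S$ is nonincreasing, Cauchy–Schwarz yields
$$\int_0^Df\sqrt{S/w}\ \le\ \sum_{l<m}\sqrt{2I_lS(u_l)}\ \le\ \sqrt{2IV}. \tag{3}$$
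Monotonicity of $S$ also gives
$$w(u)^{-1/2}\ge\frac{e^{1/4}}4\int_0^uv^{-3/4}S(v/2)^{-1/2}\,dv .$$
Insert this into (3), exchange the integrals, and use $\int_v^Df\sqrt S=\frac23\big(S(v)^{3/2}-S(D)^{3/2}\big)$. We obtain
$$\sqrt{2IV}\ge\frac{e^{1/4}}6\Big(X-4D^{1/4}S(D)\Big),\qquad X\equiv\int_0^D\frac{v^{-3/4}S(v)^{3/2}}{S(v/2)^{1/2}}\,dv .$$
Let $K\equiv\int_0^Dv^{-3/4}S(v)\,dv=4\mathbb E[b^{1/4}]$. By Hölder's inequality,
$$K\le X^{2/3}\Big(\int_0^Dv^{-3/4}S(v/2)\,dv\Big)^{1/3}\le X^{2/3}\big(2^{1/4}K\big)^{1/3}.$$
Thus $X\ge2^{-1/8}K$. The claim follows because $3\cdot2^{-3/8}e^{-1/4}<1.81$ and $2^{1/8}<2$. ∎

### 4.2 A single server

Tag a server of speed $\mu$. Suppose that, along some sequence $t\to\infty$, its expected average queue length, idle fraction, and query rate over $[0,t]$ have finite limits $L$, $x$, and $\nu$. Put $\rho\equiv1-x$.

**Lemma 2.** *Under any policy in $\mathbf{DYN}$, $L^3x\nu\ge\mu\rho^5/512$. Under any policy in $\mathbf{SQ}$, $L^2x\nu\ge\mu\rho^3/27$.*

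*Proof.* By rescaling time we may take $\mu=1$. Fix $t$. Let $\sigma$ be the start of the server's $m$-th busy period, and work on the event $\sigma<t$. Condition on the entire arrival process, the dispatcher's randomness, all other service processes, and the tagged service process up to $\sigma$. By the strong Markov property, the tagged service process after $\sigma$ is still a unit-rate Poisson process.

Consider the continuation in which every query to the tagged server after $\sigma$ is answered "busy." Under our conditioning, its query times and assignment count $a(\cdot)$ are deterministic. The real dispatcher receives the same information as in this continuation until its first query to the tagged server after the busy period ends. It therefore makes the same decisions until that query is answered. The server remains idle from the end of the busy period until that query, because jobs go only to queried servers.

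Lemma 1 thus applies conditionally, with $D=t-\sigma$. Take expectations and sum over the busy periods that start before $t$. Their areas, subsequent idle intervals, and queries are disjoint, and at most one is in progress at time $t$. Applying Cauchy–Schwarz to the terms $\sqrt{IV}$, we get
$$\mathbb E\sum b^{3/2}\le5.15\,Lt+o(t),\qquad\mathbb E\sum b^{1/4}\le1.81\sqrt{x\nu}\,t+o(t).$$
Moreover, $\mathbb E\sum b=\rho t+o(t)$, and Hölder's inequality gives
$$\mathbb E\sum b\le\Big(\mathbb E\sum b^{3/2}\Big)^{3/5}\Big(\mathbb E\sum b^{1/4}\Big)^{2/5}.$$
Hence $\rho^5\le5.15^3\cdot1.81^2\,L^3x\nu\le512\,L^3x\nu$.

Under static querying, queries reach the server with constant intensity $\nu$, whatever the past. Each busy period begins with a query that finds the server idle, so $\mathbb E\sum1\le x\nu t+o(t)$. Now
$$\mathbb E\sum b\le\Big(\mathbb E\sum b^{3/2}\Big)^{2/3}\Big(\mathbb E\sum1\Big)^{1/3}$$
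gives $\rho^3\le5.15^2L^2x\nu\le27L^2x\nu$. ∎

### 4.3 The whole system

A bar denotes an average over the servers.

**Lemma 3.** *Let $\varepsilon<\mu_s$ and $p\in\{1,2,3\}$. Suppose that $\overline L\le\lambda\mathbb E[T]$, $\overline{\mu x}=\varepsilon$, and $\overline\nu\le\lambda d$, and that every server satisfies $L^px\nu\ge c\mu\rho^{p+2}$. Then*
$$\mathbb E[T]\ge c^{1/p}(1-\varepsilon/\mu_s)^{(p+2)/p}\,\Phi_p .$$

*Proof.* Put $\alpha=2/(p+2)$. Multiply each server's inequality by its speed, take the $(p+2)$-th root, and average. Hölder's inequality gives
$$\overline L^{\,p}\cdot\overline{\mu x}\cdot\overline\nu\ge c\,\big(\overline{\mu^\alpha\rho}\big)^{p+2}.$$
The left side is at most $\mathbb E[T]^p\varepsilon d$. On the right, since $H_p\ge\mu_s^\alpha$,
$$\overline{\mu^\alpha\rho}\ge H_p-\varepsilon\mu_s^{\alpha-1}\ge(1-\varepsilon/\mu_s)H_p .\qquad∎$$

*Proof of Theorem 1.* We may assume $\mathbb E[T]<\infty$. We have $\mathbb E[N(t+u)]\ge\mathbb E[N(t)]-ku$ and $\mathbb E[N(t)]\le kt$. Therefore
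$$\frac{\mathbb E[N(t)]^2}{2k}\le\int_0^{2t}\mathbb E[N(u)]\,du=O(t),$$
and so $\mathbb E[N(t)]=o(t)$.

Choose a sequence of times along which $L$, $x$, and $\nu$ exist for every server. Conservation of jobs gives $\overline{\mu\rho}=\lambda$, that is, $\overline{\mu x}=\varepsilon$. The bounds $\overline L\le\lambda\mathbb E[T]$ and $\overline\nu\le\lambda d$ follow from the definitions. By Lemma 2 and $\rho\le1$, Lemma 3 applies with $(p,c)=(3,1/512)$ for $\mathbf{DYN}$ and with $(p,c)=(2,1/27)$ for $\mathbf{SQ}$. ∎

**Remark.** For fixed speeds, keeping $\mathbb E[T]$ bounded as $\lambda\to1$ requires $d=\Omega(1/\varepsilon)$, however the queries are chosen. For fixed $d$, no amount of memory lets idle/busy answers match the logarithmic response time available from queue lengths.

## 5 An order-optimal policy in $\mathbf{DYN}$

**Theorem 2.** *For every $d\ge2$, every $\lambda\in(1/2,1)$, and all speeds and class fractions, there are policies in $\mathbf{DYN}$, one for each $k$, such that*
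$$\limsup_{k\to\infty}\lambda\,\mathbb E[T]\le1400\,(\Phi_3+21).$$

Together with Theorem 1, this gives the cube-root law.

**Corollary 1.** *Fix $d\ge2$, the speeds, and the class fractions. Let $T^*(\lambda)\equiv\limsup_{k\to\infty}\inf_{\mathbf{DYN}}\mathbb E[T]$. Then*
$$\frac18\le\liminf_{\lambda\to1}\frac{T^*(\lambda)}{\Phi_3}\le\limsup_{\lambda\to1}\frac{T^*(\lambda)}{\Phi_3}\le1400 .$$

We first design a plan for one server, supposing that queries and jobs are available on demand. We then implement these plans with the actual arrival stream and choose their parameters.

### 5.1 The $\mathsf{Multiscale\ Draining}$ plan

Consider a server of speed one. The plan has parameters $n=2^h\ge2$ and $r\ge1/n$, where $r$ is an integer power of two, possibly with negative exponent. Put $g\equiv1/(rn)$. The plan runs in cycles, each starting when the server is found idle. *Age* is measured from the start of the cycle.

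**Checkpoints.** The checkpoints are the ages $n,2n,\dots,n^2$. The *depth* $\ell(c)$ of a checkpoint $c$ is the least $\ell\ge0$ for which $c$ is a multiple of $n^22^{-\ell}$. There is one checkpoint of depth $0$, and there are $2^{\ell-1}$ of each depth $\ell\in\{1,\dots,h\}$. A checkpoint of depth $\ell\ge1$ has *parent* $c'\equiv c-n^22^{-\ell}$, which is either $0$ or a checkpoint of smaller depth.

**Quota.** Define margins
$$\theta_0\equiv2n,\qquad\theta_\ell\equiv\theta_{\ell-1}+\big\lceil(1+3\ell)\,n2^{-\ell/2}\big\rceil\quad(1\le\ell\le h).$$
Since $\sum_{\ell\ge1}(2+3\ell)2^{-\ell/2}<30$, we have $\theta_h\le32n$. For $u<n^2$, let
$$a(u)\equiv\min\{c+\theta_{\ell(c)}:\ c>u\text{ is a checkpoint}\}.$$
For $u\ge n^2$, let $a(u)\equiv n^2+2n$. The quota $a$ is nondecreasing, jumps only at checkpoints, and satisfies
$$u+2n\le a(u)\le u+33n\qquad(u<n^2). \tag{4}$$

**Visits.** For each checkpoint $c$, the server is queried, or *visited*, at those of the ages
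$$c-m4^{\ell(c)}g,\qquad m=0,1,\dots,\big\lfloor31n/(4^{\ell(c)}g)\big\rfloor,$$
that are positive. It is also visited at the ages $n^2+mg$ for $m\ge1$. Every checkpoint is a visit, and every visit is at a multiple of $g$.

**Assignments.** At age $0$ the server receives $a(0)$ jobs. If a visit at age $u$ finds it busy, the number of jobs sent in this cycle is brought up to $a(u)$. If the visit finds it idle, the next cycle starts at once.

Checkpoints of small depth are few. They have low quotas and closely spaced visits. Checkpoints of large depth are numerous and sparsely visited, but the queue rarely empties because of them.

**Proposition 1.** *Cycles have finite mean length. In the long run, the mean queue length is at most $50n$, the visit rate is at most $70r$, and the idle fraction is at most $2/(rn^3)$.*

*Proof.* The cycles are i.i.d., and each consists of one busy period $B$ followed by one idle period. Let $\Pi$ be the service process in a cycle. Almost surely it has no point at a multiple of $g$.

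*Length.* By (4) and Kolmogorov's maximal inequality,
$$\mathbb P(B<n^2)\le\mathbb P\Big(\sup_{u\le n^2}(\Pi(u)-u)\ge2n\Big)\le\tfrac14 .$$
Thus $\mathbb E[B]\ge\frac34n^2$. At age $n^2$ at most $Z\equiv(n^2+2n-\Pi(n^2))^+$ jobs of the cycle remain, and none are added afterwards. We have $\mathbb E[Z^2]\le5n^2$, so $\mathbb E[(B-n^2)^+]\le\mathbb E[Z]\le3n$.

*Area.* By (4), the expected area under the queue length is at most
$$\int_0^{n^2}(33n+\sqrt u)\,du+\mathbb E\big[Z(Z+1)/2\big]\le34n^3+5n^2\le37n^3 .$$

*Visits.* The expected number of visits is at most
$$31rn^2\Big(1+\sum_{\ell\ge1}2^{\ell-1}4^{-\ell}\Big)+n+(3rn^2+1)\le52rn^2 .$$

*Idle time.* If $B>n^2$, the idle period lasts at most $g$. Otherwise, let $c>B$ attain the minimum defining $a(B)$, and let $\ell=\ell(c)$. Comparing $c$ with the first checkpoint after $B$ gives
$$c-B\le n+\theta_h-\theta_0\le31n .$$
The visits belonging to $c$ therefore end the idle period within time $4^\ell g$.

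Suppose $\ell\ge1$. The parent $c'$ precedes $B$, since otherwise it would give a smaller value in the minimum. The server was therefore busy until age $c'$, which implies $\Pi(c')\le c'+\theta_{\ell-1}$. This also holds when $c'=0$. On the other hand, $\Pi(c)\ge\Pi(B)=c+\theta_\ell$. Writing $\sigma^2=c-c'=n^22^{-\ell}\ge1$, we conclude that
$$\Pi(c)-\Pi(c')\ge\sigma^2+(1+3\ell)\sigma. \tag{5}$$
For a fixed checkpoint $c$, Chernoff's bound with parameter $1/\sigma$ shows that (5) has probability at most
$$\exp\big(\sigma^2(e^{1/\sigma}-1-1/\sigma)-1-3\ell\big)\le e^{-3\ell}\le16^{-\ell}.$$
Summing over checkpoints, the expected idle time is at most
$$g\Big(1+\sum_{\ell\ge1}2^{\ell-1}\cdot16^{-\ell}\cdot4^\ell\Big)=\frac3{2rn}.$$

Dividing the last three estimates by $\frac34n^2$ and applying the renewal reward theorem completes the proof. ∎

On a server of speed $\mu$, we divide all ages by $\mu$. This multiplies the visit rate by $\mu$ and leaves the other two bounds unchanged. The plan consumes jobs at a rate equal to $\mu$ times the busy fraction.

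### 5.2 From plans to a dispatching policy

Choose one plan per class. Let $\gamma$, $\nu$, and $L$ now denote the averages, with weights $q_i$, of the plans' long-run job rates, visit rates, and mean queue lengths.

**Proposition 2.** *If $\gamma>\lambda$ and $\nu<(d-1)\lambda$, then for every $\zeta>0$ there are policies in $\mathbf{DYN}$ with $\limsup_{k\to\infty}\lambda\mathbb E[T]\le L+\zeta$.*

*Proof.* We stagger the plans so that their total demand is nearly constant, and we send surplus jobs to a reserve of servers. Periodic restarts limit the effect of any shortage.

Let $M$ bound the number of jobs per cycle in every class. In real time, the visits of a class-$i$ plan lie on a grid of some mesh $g_i$. Put $g\equiv\min_i g_i$. Take $R$ large, and set $\tau\equiv R^2$ and $\eta\equiv R^{-4}$.

An *ideal run* starts with a visit to an idle server, follows the plan until time $\tau-R$, and then makes no visits or assignments until time $\tau$. Let $\gamma_R$, $\nu_R$, and $L_R$ be its expected number of jobs, number of visits, and area, each divided by $\tau$ and averaged over classes. By the renewal reward theorem, these tend to $\gamma$, $\nu$, and $L$ as $R\to\infty$.

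*Step 1: the policy.* Divide time into slots of length $\delta$, where $\tau/\delta$ is an integer and $3\delta<\min(g,1)$. Put $\varphi\equiv(\lambda-3\eta)/\gamma_R$. For each class $i$ and each phase in $\{0,\delta,\dots,\tau-\delta\}$, designate $\lfloor\varphi q_ik\delta/\tau\rfloor$ class-$i$ servers as *main* servers. Each main server operates in consecutive *periods* of length $\tau$, starting at its phase.

Since $\gamma>\lambda$, there is a $\kappa>0$, the same for all large $R$, such that at least $\lfloor\kappa k\rfloor$ class-1 servers remain unused. We take that many as the *reserve*.

In each period, a main server attempts an ideal run. A visit due at time $u$ becomes a query request in the first slot starting at or after $u$. The jobs called for by the answer are requested in the next slot. The server makes no further requests in the period if its initial visit finds it busy, or if a request is not met within its slot.

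Each arriving job goes to a server with an outstanding job request, if there is one. Otherwise it goes to a uniformly random reserve server. This uses one query, whose answer is ignored. The other $d-1$ queries serve outstanding query requests. All requests are computed by the dispatcher, so the policy belongs to $\mathbf{DYN}$.

A main server receives at most $M$ jobs between successive visits that find it idle. It therefore never holds more than $M$ jobs.

*Step 2: clean periods.* Extend the service processes to negative times. Couple each period with the ideal run driven by the same service process. Call the period *clean* if that process has

- at least $M$ points in the $R-1$ time units before the period, and
- no point within $3\delta$ after any grid time in the first $\tau-R$ time units of the period.

A period is unclean with probability at most
$$\pi\equiv3\delta\mu_1(\tau/g+1)+\mathbb P\big(\mathrm{Poisson}(\mu_s(R-1))<M\big).$$
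The second term decays exponentially in $R$. By taking $R$ large and then $\delta$ small, we ensure $\pi\le\eta g/(8M)$.

A clean period starts with an empty queue. Each visit and its deliveries are completed within $3\delta$, during which there is no departure. By induction over visits, the server makes exactly the requests of its ideal run, unless an unmet request stops it early. In either case its queue never exceeds the ideal queue. The main servers therefore contribute at most $L_R+\pi M$ to $\lambda\mathbb E[T]$.

*Step 3: typical slots.* Call a main server *eligible* in a slot if that slot is the query slot or delivery slot of one of its grid times. Eligibility is deterministic, and for large $R$ at most $2(\tau/g+1)k\delta/\tau\le4k\delta/g$ servers are eligible in any slot. Call a slot after time $\tau$ *typical* if

1. the number of arrivals is within $\eta k\delta$ of $\lambda k\delta$;
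2. the number of jobs requested by the ideal runs is within $\eta k\delta$ of $(\lambda-3\eta)k\delta$;
3. the ideal runs request at most $(\nu_R+\eta)k\delta$ queries; and
4. at most $\eta k\delta/M$ eligible servers are in unclean periods.

Summing over phases counts each slot of an ideal run exactly once. The count in condition 2 therefore has mean $(\lambda-3\eta)k\delta+O(1)$, and the count in condition 3 has mean at most $\nu_Rk\delta$. The count in condition 4 has mean at most $\eta k\delta/(2M)$. All three are sums of bounded variables that are independent across servers. Hence a slot is typical with probability tending to one as $k\to\infty$.

In a typical slot the actual requests total at most $(\lambda-\eta)k\delta$ jobs and $(\nu_R+2\eta)k\delta$ queries. For large $R$ we have $\nu_R+2\eta\le(d-1)(\lambda-\eta)$, so every request is met.

Call $[m\tau,(m+1)\tau)$ *frame* $m$. For $m\ge2$, call it *good* if all slots in frames $m-1$ and $m$ are typical. In a good frame, no current period has been stopped by an unmet request. Each slot then sends at least $(\lambda-5\eta)k\delta$ jobs to main servers, so the frame sends at most $6\eta k\tau$ jobs to the reserve.

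Whether frame $m$ is good depends only on the arrivals and the main servers' service processes in frames $m-3,\dots,m+1$. Its probability of being good does not depend on $m\ge2$ and tends to one as $k\to\infty$.

*Step 4: the reserve.* No decision depends on the state of the reserve. We may therefore represent its servers as first-come-first-served queues with exponential job sizes. For each frame, draw an independent i.i.d. sequence of (destination, size) pairs, to be used in order by that frame's reserve jobs.

Let $G_m$ equal $\lceil6\eta k\tau\rceil$ if frame $m$ is good, and the number of arrivals in the frame otherwise. Let $Y_m$ be the work that the first $G_m$ pairs bring to a fixed reserve server. This bounds the work that the server actually receives in frame $m$. For $m\ge2$, the $Y_m$ have a common law, and they are independent within each residue class modulo 5.

As $k\to\infty$, $G_m/\lfloor\kappa k\rfloor$ tends in mean square to $z\equiv6/(\kappa\tau)$. Consequently,
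$$\mathbb E[Y_m]\to z/\mu_1,\qquad\mathbb E[Y_m^2]\to(2z+z^2)/\mu_1^2 .$$
In particular, $\mathbb E[Y_m]<\tau$ for large $R$ and $k$.

Throughout frame $m$, the server's workload is at most
$$Y_m+Y_{m-1}+\max_{0\le l\le m-1}\sum_{j=l}^{m-2}(Y_j-\tau).$$
Because the drift is negative, dominated convergence shows that the terms $l=0,1$ make a vanishing contribution to the expected maximum as $m\to\infty$. Split the remaining sums into the five residue classes. Kingman's inequality [14] states that a random walk with i.i.d. increments of mean $-c<0$ and variance $v$ has expected maximum at most $v/(2c)$. The long-run mean workload is therefore at most
$$2\mathbb E[Y_2]+\frac{5\,\mathbb E[Y_2^2]}{2(\tau-\mathbb E[Y_2])}.$$
This tends to zero when first $k\to\infty$ and then $R\to\infty$. The mean queue length is $\mu_1$ times the mean workload, so the reserve's contribution vanishes as well. Since $L_R+\pi M\to L$, a sufficiently large fixed $R$ proves the proposition. ∎

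### 5.3 Choosing the parameters

*Proof of Theorem 2.* Write $H=H_3$. Let $r_i$ be the largest power of two not exceeding $(d-1)\mu_i^{-3/5}/(140H)$. Let $n_i$ be the smallest power of two that is at least
$$\max\Big\{2,\ \ 1/r_i,\ \ 14H^{2/3}\mu_i^{2/5}(d\varepsilon)^{-1/3}\Big\}.$$
By Proposition 1,
$$\nu\le70\sum_iq_i\mu_ir_i\le(d-1)/2<(d-1)\lambda .$$
Since $d\ge2$, we have $r_i\ge d\mu_i^{-3/5}/(560H)$. The idle fraction in class $i$ is thus at most
$$\frac2{r_in_i^3}\le\frac{1120}{14^3}\cdot\frac{\varepsilon\mu_i^{-3/5}}H<\frac{\varepsilon\mu_i^{-3/5}}{2H},$$
and so $\gamma\ge1-\varepsilon/2>\lambda$.

Jensen's inequality gives $H\le1$ and $\sum_iq_i\mu_i^{3/5}\le1$, whence $\sum_iq_i/r_i\le280$. Therefore
$$L\le50\sum_iq_in_i\le100\,(2+280+14\Phi_3)<1400(\Phi_3+21).$$
Proposition 2 completes the proof. ∎

## 6 Comparison with static querying in the mean-field model

In this section only, we adopt the asymptotic independence assumption of [1]: in the steady state of the many-server limit, server states are independent, and identically distributed within each class. We do not prove this assumption. The first result is a short consequence of the formulas in [1].

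**Proposition 3.** *Assume asymptotic independence and $\varepsilon<\mu_s$. Every stable policy in $\langle\mathbf{GEN},\mathbf{CID}\rangle$ has $\mathbb E[T]\ge(1-\varepsilon/\mu_s)^3\Phi_1$, and some policy in this family has $\mathbb E[T]=1/(1-\lambda^d)$.*

*Proof.* Let $\lambda_i^{\mathrm I}$ and $\lambda_i^{\mathrm B}$ be the arrival rates to an idle and a busy class-$i$ server. By [1, Proposition 3] and Little's law, its busy fraction and mean queue length are
$$\rho_i=\frac{\lambda_i^{\mathrm I}}{\mu_i-\lambda_i^{\mathrm B}+\lambda_i^{\mathrm I}},\qquad L_i=\frac{\mu_i\rho_i}{\mu_i-\lambda_i^{\mathrm B}} .$$
Thus $L_i(1-\rho_i)\lambda_i^{\mathrm I}=\mu_i\rho_i^2$. Since $\lambda_i^{\mathrm I}$ is at most the server's query rate, Lemma 3 applies with $p=c=1$.

For the upper bound, choose class $i$ with probability $q_i\mu_i$, query $d$ of its servers, and prefer an idle one. Then $\rho_i=\lambda$ and $\lambda_i^{\mathrm B}=\mu_i\lambda^d$, so $L_i=\lambda/(1-\lambda^d)$ for every $i$. ∎

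In the same model, one bit of memory per server attains the exponent $1/2$. The $\mathsf{Marking}$ policy chooses class $i$ with probability $q_i\mu_i$ and queries two of its servers uniformly at random. It prefers a marked server and breaks ties uniformly. A server is marked when it receives a job while idle. Class-$i$ marks are erased at rate $\mu_i/m$, where $m\equiv\varepsilon^{-1/2}$. Continuing to favor a recently idle server is the idea behind Persistent-Idle [3].

**Proposition 4.** *Let $d\ge2$ and $\varepsilon\le1/25$. Assume asymptotic independence, with marks included in the server states. Then $\mathsf{Marking}\in\mathbf{SQ}$ has $\mathbb E[T]\le1+5\varepsilon^{-1/2}$.*

*Proof.* Fix a class and rescale its speed to one. Let $Q$ be a server's stationary queue length, let $\chi\in\{0,1\}$ be its mark, and let $\beta\equiv\mathbb E[\chi]$. The server receives jobs at rate $\lambda(1-\beta+\chi)$. This rate has mean $\lambda$, so $\mathbb P(Q=0)=\varepsilon$.

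Marked spells begin at rate
$$\beta/m=\lambda(1-\beta)\,\mathbb P(Q=0,\chi=0)\le\varepsilon .$$
Hence $\beta\le1/5$, and the unmarked and marked arrival rates are at least $3/4$ and $3/2$, respectively. In particular, $\mathbb P(Q=0,\chi=0)\le4\beta/(3m)$.

A marked spell starts with one job. By the gambler's ruin formula, its expected idle time is at most $\frac23\sum_{j\ge1}(2/3)^j=\frac43$. Thus also $\mathbb P(Q=0,\chi=1)\le4\beta/(3m)$. Adding the two bounds gives $\varepsilon\le3\beta/m$, that is, $1/\beta\le3m$.

A spell has exponential length with mean $m$, and its arrival rate is at most two. Hence $\mathbb E[Q\chi]\le\beta(1+2m)$. Finally, level crossing gives
$$\mathbb P(Q=y+1)=\lambda\,\mathbb E[\,1-\beta+\chi;\ Q=y\,].$$
Multiply by $y+1$, sum over $y\le Y$, rearrange, and let $Y\to\infty$. This yields $\beta\,\mathbb E[Q]\le\lambda(1+\mathbb E[Q\chi])$. Therefore $\mathbb E[Q]/\lambda\le1+5m$ in every class, and Little's law completes the proof. ∎

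## 7 Conclusion

In the exponential many-server model with $d\ge2$, removing the static and symmetric restrictions of [1] lowers the heavy-traffic exponent to $1/3$, with no additional queries and no richer answers. No policy with that information does better. Dynamic querying is necessary for any exponent below $1/2$.

These results concern orders of growth. The constants $1/8$ and $1400$ are far apart, our policy needs a clock and the true speeds, and the number of servers it requires depends on $\lambda$. We make no claim that it improves on the optimized policies of [1] at moderate load.

It remains open whether $T^*(\lambda)/\Phi_3$ converges, and whether Proposition 4 holds without the independence assumption. Two further questions are the optimal exponent for asymmetric rules without memory and the extension to general service times.
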